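# On the Limits of Strategic Corpus Enrichment: The Number of Documents Needed for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine can stabilize competition among publishers by adding static documents to its corpus. Nachimovsky and Tennenholtz (2025) gave a uniform enrichment under which best-response dynamics converge if publishers break ties fairly. They also gave smaller, non-uniform enrichments that only guarantee an equilibrium, and left open whether other restrictions on best responses could yield convergence.

We study this question in their continuous model, with $n\ge3$ publishers and $m>n$ queries, requiring convergence from every initial corpus under every order of moves. Let $k=\lceil m/n\rceil$. For a monotone ranker and $nk-m\ge 2k-1$, exactly $\lceil m/k\rceil$ documents are needed, even if the engine dictates which best response each publisher uses. Uniform enrichment is therefore optimal in this range. For all other parameters, including single-peaked rankers, we determine the number up to a factor of $1+1/k$ and an additive constant.

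We also characterize all enrichments under which arbitrary best responses converge. For a monotone ranker, such convergence forces static documents to win some queries unless $m\equiv0,-1\pmod n$ or $m=2n-2$. Finally, the known $O(\min\{m,n^2\})$ rate of fair dynamics is tight in the worst case, while a different rule needs fewer than $3n$ steps under the same enrichment.

## 1 Introduction

Publishers edit their documents in order to be ranked first, and each edit invites a reply from a competitor. When a document of fixed length must be divided among several queries, this competition is a multiplayer Colonel Blotto game (Borel 1921). It often has no pure Nash equilibrium (Nachimovsky et al. 2024). Much of the literature studies how stability depends on the ranking mechanism (Ben-Porat and Tennenholtz 2018; Madmon et al. 2023), recently also in diversified and generative search (Reinman et al. 2026; Dekel et al. 2026).

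Nachimovsky and Tennenholtz (2025), henceforth NT, keep the ranker and add static documents, which act as a threshold on each query. For rankers whose peak is not too small, they show that a uniform threshold makes best-response dynamics converge. This requires publishers to be *fair*, that is, to choose among their best responses with the harm to their rivals in mind. Non-uniform thresholds give an equilibrium with fewer documents, but NT exhibit one such enrichment under which the dynamics cycle. They suggest looking for other restrictions on the dynamics that would restore convergence.

We ask how far their convergence theorem can be improved in the number of documents, in the fairness assumption, and in the number of steps. The case of a monotone ranker, $n\ge4$ publishers and $m=n+1$ queries illustrates the answers.

| Requirement | Static documents |
|---|---|
| A pure equilibrium exists (NT) | $1$ |
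| Dynamics converge under some rule for choosing best responses | exactly $\lceil (n+1)/2\rceil$ |
| Dynamics converge under arbitrary best responses | exactly $n+1$, and a static document wins a query |

Our lower bounds apply to all threshold vectors. To our knowledge, the earlier lower bounds of this generality concern only the existence of an equilibrium.

The two notions of convergence are standard. Finiteness of all best-response paths is the finite best-reply property of Milchtaich (1996). Convergence under some choice of responses and every order of players corresponds to restricted acyclicity in Meir et al. (2016). Our lower bounds hold some players fixed and examine the remaining game, as in work on subgame stability (Fabrikant, Jaggard, and Schapira 2013). Our upper bounds use the potential of Rosenthal (1973) and a variant of NT's response algorithm.

Throughout, $n\ge3$, $m>n$, and the initial corpus and order of moves are arbitrary. Let $p$ be the ranker's peak and $k=\max\{\lfloor1/p\rfloor,\lceil m/n\rceil\}$. We prove the following.

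- **Documents.** Convergence under the best possible response rule needs more than $m/(k+1)-4$ documents, and $\lceil m/k\rceil$ suffice. The upper bound is exact if $p>1/k$ and $nk-m\ge2k-1$. It is tight up to an additive constant if $p\le1/k$ and $nk>m$.
- **Fairness.** For every peak, we characterize the enrichments under which arbitrary best responses converge. This gives their exact minimum size, and determines when publishers can still win every query.
- **Steps.** Under NT's uniform threshold, with $p>1/k$ and $n\nmid m$, fair dynamics take $\Omega(\min\{m,n^2\})$ steps in the worst case. A simple alternative rule always takes fewer than $3n$.

## 2 Model

### 2.1 Corpus-Enriched Ranking Game

We use the model of NT, with $n\ge3$ publishers, $m>n$ queries $q_1,\dots,q_m$, and a peak $p\in(0,1]$. A document is a vector of weights $d\in[0,p]^m$ with $\sum_jd^j\le1$. Its score for $q_j$ is $f(d^j)$, where $f$ is strictly increasing on $[0,p]$. The case $p=1$ is the monotone ranker.

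NT also allow weights above $p$, where $f$ is non-increasing. If $f$ is continuous and smallest at $0$, each such weight scores the same as a weight in $[0,p]$, so excluding them loses nothing.

An *enrichment* is a finite set $T$ of static documents. It sets the *threshold* $t_j=\max_{d\in T}d^j$ on $q_j$, with $t_j=0$ if $T$ is empty. If the largest publisher weight on $q_j$ is at least $t_j$, the publishers with that weight *win* $q_j$ and share one unit of utility equally. A sole winner wins *outright*. If no publisher reaches $t_j$, a static document wins the query.

An enrichment *preserves exposure* if publishers win every query in every pure Nash equilibrium.

### 2.2 Best-Response Dynamics

Utilities take finitely many values, so best responses always exist. An *improvement path* starts from an arbitrary profile. At each step, an arbitrary publisher who is not playing a best response switches to one.

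**Definition 1 (Response Rule).** A response rule assigns, to each history and each publisher who can improve, a nonempty set of his best responses. An enrichment is *convergent* under the rule if every improvement path that obeys the rule is finite.

NT's fairness is one such rule. The *equity* of a response is the lowest resulting utility among the publishers whose utility it decreases, or $\infty$ if there are none. A *fair* publisher chooses a best response of maximum equity.

**Definition 2 (Document Complexity).** $N_{\mathrm{some}}$ is the minimum size of an enrichment that is convergent under some response rule. $N_{\mathrm{all}}$ is the minimum size of an enrichment under which all improvement paths are finite.

Neither definition requires exposure to be preserved, so our lower bounds hold even if static documents may win.

## 3 Preliminaries

Our benchmark is the following theorem. Our proofs do not depend on it.

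**Theorem 3.1 (NT, Theorem 5.4).** *Let $n\nmid m$ and $p>1/\lceil m/n\rceil$, and let every threshold equal $1/\lceil m/n\rceil$. If all publishers are fair, every improvement path has $O(\min\{m,n^2\})$ steps.*

**Notations.** We write
$$P=\lfloor1/p\rfloor,\qquad k=\max\{P,\lceil m/n\rceil\},\qquad \delta=nk-m\ge0 .$$
We have $p>1/k$ if and only if $k>P$. In that case $k=\lceil m/n\rceil$ and $\delta\le n-1$.

Static documents also have total weight at most $1$, which gives the following count.

**Lemma 3.2.** *Let $K\ge2$ be an integer. If $h$ thresholds are at least $1/K$, then $|T|\ge h/K$. If $h$ thresholds exceed $1/K$, then $|T|\ge h/(K-1)$. A uniform threshold $\tau\in(0,p]$ is realized by $\lceil m/\lfloor1/\tau\rfloor\rceil$ documents.*

Suppose now that all thresholds are at least $\tau=1/K<p$, for an integer $K$.

- A *base* query is one whose threshold is exactly $\tau$.
- A publisher *occupies* a query if he puts weight at least $\tau$ on it.
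- A document is *flat* if it puts exactly $\tau$ on $K$ queries.
- $X_i$ is the set of base queries that no publisher other than $i$ occupies.

A document earns utility only where it occupies. It occupies at most $K$ queries, with equality only if it is flat. A flat document of $i$ earns at most $1/2$ on each query outside $X_i$. These facts give the following variant of NT's Lemma 5.2.

**Lemma 3.3.** *Let all thresholds be at least $1/K<p$. A document of publisher $i$ earns more than $K-1$ only if it is flat on base queries, at least $K-1$ of them in $X_i$. Consequently:*

1. *If $|X_i|\ge K$, his best responses are the flat documents inside $X_i$, and they earn $K$.*
2. *If $|X_i|=K-1$, he can earn at most $K-\frac12$.*
3. *If $|X_i|\le K-2$, he can earn at most $K-1$.*

Complete proofs of the remaining statements are in the appendix.

## 4 Arbitrary Best Responses

We first make no assumption on how publishers choose among best responses.

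### 4.1 Convergence

**Theorem 4.1.** *Let $\tau$ be the smallest threshold, and let $M$ be the number of queries with threshold $\tau$. All improvement paths are finite if and only if one of the following holds:*

- *(a) $\tau=p$;*
- *(b) $\tau=1/K<p$ for an integer $K$, and $M\ge nK-1$;*
- *(c) $\tau=1/2<p$ and $M=2n-2$.*

*In cases (b) and (c), every path has at most $n+4$ steps.*

If a best response leaves some weight unused, two publishers can spend it on outbidding each other forever. Hence the cheapest queries must use up a document exactly. A third publisher can disturb this equality unless these queries all have the same threshold. Finally, if there are too few of them, a publisher can be made to settle for $K-1$ queries, and unused weight appears again.

### 4.2 Documents and Exposure

**Corollary 4.2.** *Let $k'=\max\{P,\lfloor(m+1)/n\rfloor\}$ if $m\ne2n-2$, and $k'=\max\{P,2\}$ if $m=2n-2$. Then $N_{\mathrm{all}}=\lceil m/k'\rceil$.*

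**Corollary 4.3.** *Some enrichment makes all improvement paths finite and preserves exposure if and only if*
$$p\le\frac1{\lceil m/n\rceil},\qquad\text{or}\qquad m\bmod n\in\{0,n-1\},\qquad\text{or}\qquad m=2n-2 .$$
*In these cases the uniform threshold $\min\{p,1/k\}$ does so with $\lceil m/k\rceil$ documents.*

*In all other cases $N_{\mathrm{all}}=\lceil m/\lfloor m/n\rfloor\rceil>n$. Moreover, under every enrichment that makes all paths finite, static documents win at least $m\bmod n$ queries in every profile.*

Outside the listed cases, then, doubling the corpus is not enough for convergence without a behavioral assumption. No number of documents gives both such convergence and full exposure.

## 5 Restricted Best Responses

We now let the search engine choose the response rule as well as the enrichment.

### 5.1 Lower Bounds

The first lemma shows that a single low threshold can defeat every rule.

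**Lemma 5.1.** *Let $K$ be an integer with $1/K<p$ and $m-1\le(n-2)K$. If an enrichment is convergent under some response rule, then either all thresholds are at least $1/K$, or at most $2K-2$ thresholds are at most $1/K$.*

In the proof, $n-2$ publishers stay idle while the other two compete for a query whose threshold is below $1/K$. Each of the two can reach utility $K$, but only by taking this query with a weight that the other can then exceed.

For small peaks we use a second obstruction, in which the order of moves adapts to the publishers' choices.

**Lemma 5.2.** *Let $n\ge6P+1$ and $m<nP$. Suppose that all thresholds are at least $1/(P+1)$, and that at least $(6P+1)P-1$ of them equal $1/(P+1)$. Then the enrichment is not convergent under any response rule.*

Here a publisher with low utility can improve as long as many queries are cheap to win. When few are cheap, some other publisher gains by spreading his weight over one more query, which makes his own queries cheap again.

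### 5.2 A Rule That Converges in Linear Time

Let $p>1/k$ and $\delta\ge1$, and let every threshold be $\tau=1/k$. This is the setting of Theorem 3.1.

A *donor* for $i$ is another publisher with a flat document, at least $k-1$ of whose queries are occupied by no third publisher. We call these the donor's *available* queries. The rule below is NT's Algorithm 1, adapted to take at most one query from each donor. What is new is the linear bound.

**Algorithm 1** (response of publisher $i$, with $x=|X_i|$).

1. If $x\ge k$, put $\tau$ on $k$ queries of $X_i$.
2. If $x\in\{k-1,k-2\}$, put $\tau$ on each query of $X_i$ and on one available query of each of $k-x$ distinct donors.
3. If $x\le k-3$, put $\min\{p,1/(k-1)\}$ on each query of $X_i$ and on one available query of each of $k-1-x$ distinct donors.

**Theorem 5.3.** *Let $p>1/k$ and $\delta\ge1$, and let every threshold equal $1/k$. Then Algorithm 1 is a response rule, and every path that obeys it has at most $n+2\delta<3n$ steps. In every equilibrium, each query is won by a publisher with weight $1/k$.*

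### 5.3 The Number of Documents

Combining these results gives our main theorem.

**Theorem 5.4.**

1. *For all $n\ge3$, $m>n$ and $p\in(0,1]$,*
$$\frac m{k+1}-4<N_{\mathrm{some}}\le\left\lceil\frac mk\right\rceil .$$
*The upper bound is achieved by a uniform enrichment that preserves exposure.*
2. *If $p>1/k$ and $\delta\ge2k-1$, then $N_{\mathrm{some}}=\lceil m/k\rceil$.*
3. *If $p\le1/k$ and $\delta\ge1$, then $N_{\mathrm{some}}>m/k-10$.*

In the range of part 2, every enrichment smaller than NT's uniform one fails to converge, whichever response rule replaces fairness.

For example, let $p=1$, $n\ge4$ and $m=n+1$. Following NT, add one static document with weight $1/2$ on $q_1$ and on $q_m$, and let publisher $i$ put $1/2$ on $q_i$ and on $q_{i+1}$. Winning any query outright costs more than $1/2$, except that the two end publishers win their end queries at exactly $1/2$. So this profile is an equilibrium. Yet $k=2$ and $\delta=n-1\ge3$, so $N_{\mathrm{some}}=\lceil(n+1)/2\rceil$. Corollary 4.2 gives $N_{\mathrm{all}}=n+1$.

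## 6 The Rate of Fair Dynamics

Fairness protects the worst-off victim of a move, but it does not limit the number of victims. A fair publisher may abandon his own queries and take one query from each of many rivals, who then respond in turn.

**Theorem 6.1.** *Let $n\ge8$, $k\ge3$, $p>1/k$, $a=\lfloor n/4\rfloor$ and $m=nk-3a$. Under the uniform threshold $1/k$, there is an improvement path of fair publishers with*
$$a\cdot\min\{k-2,\,a-1\}=\Omega(\min\{m,n^2\})$$
*steps.*

The rate in Theorem 3.1 is therefore tight in the worst case, and the improvement in Theorem 5.3 requires a change of rule.

## 7 Discussion

Convergence can need linearly many static documents where an equilibrium needs one. For arbitrary best responses, our description of the convergent enrichments is complete for $n\ge3$ and $m>n$.

For the best response rule a gap remains. When $\delta=0$, or when $p>1/k$ and $1\le\delta\le2k-2$, we have only the bounds of Theorem 5.4(1). We do not know whether $\lceil m/k\rceil$ is optimal in these cases.

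Our lower bounds use two features of NT's model. First, the order of moves is arbitrary, so some publishers may stay idle although they could improve. Second, weights are real numbers, and several of our infinite paths use ever smaller increments, although the winner of some query changes at every step. Round-robin or random orders, or weights on a finite grid, may allow smaller enrichments. We leave these variants open.

## A Omitted Proofs from Section 4

In all constructions, unspecified weights are zero.

### Proof of Theorem 4.1: sufficiency

**Case (a).** All thresholds equal $p$, so only weights equal to $p$ earn utility. Let $h_j$ be the number of publishers with weight $p$ on $q_j$. Rosenthal's potential $\sum_j\sum_{h=1}^{h_j}1/h$ rises by the mover's gain at every step. It takes finitely many values, so every path is finite.

In cases (b) and (c), with $K=2$ in (c), a mover with $|X_i|\ge K$ obtains the maximum utility $K$ and harms nobody. Hence at most $n$ steps precede the first move with $|X_i|<K$. It remains to analyze that move and what follows it.

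**Case (b).** The other publishers occupy at most $(n-1)K$ queries. So $|X_i|<K$ forces $M=nK-1$ and $|X_i|=K-1$, with the others flat on disjoint sets of base queries. Every best response occupies $X_i$ and ties with one publisher on one further query. Afterwards the two tied publishers have utility $K-\frac12$ and $|X|=K-1$, and all others have utility $K$. By Lemma 3.3, this is an equilibrium.

**Case (c).** Call a publisher *full* if he occupies two base queries. We consider three types of profile.

*Type 0: all publishers are full, and each base query has one or two occupants.* A publisher with $y$ ties has $|X_i|=2-y$ and utility $2-y/2$. By Lemma 3.3, the profile is an equilibrium.

*Type 1: one publisher $Y$ occupies a single base query, alone, and the others are full and occupy all the remaining $2n-3$ base queries.* There is exactly one tie, and only $Y$ can improve. His best responses earn $3/2$, by keeping his query and tying with a single occupant. The result is of type 0.

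*Type 2: $n-1$ full publishers partition the base queries, and the last publisher $Y$ wins one query outright with weight above $1/2$.* Since $X_Y=\emptyset$, he cannot improve. If his query is not a base query, the profile is an equilibrium. Otherwise, only the publisher whom $Y$ outbids can improve. He earns $3/2$ by keeping his other query and tying with a third publisher. The result is of type 1.

Now consider a move with $X_i=\emptyset$. The others must be full and partition the base queries. A best response earns $1$, either from two ties or from one outright win with weight above $1/2$. The result is of type 0 or type 2.

Next consider a move with $|X_i|=1$. The others occupy $2n-3$ base queries. Either they are all full and have exactly one tie, or one of them, $Y$, occupies a single base query and the rest are full, with no base query shared. In both cases some base query has a single occupant of weight $1/2$. So every best response occupies $X_i$ and ties on such a query. The result is of type 0 or type 1, unless the mover ties with $Y$. In that event only $Y$ can improve and $X_Y=\emptyset$, so the previous paragraph applies.

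In all cases the path has at most $n+4$ steps. ∎

### Proof of Theorem 4.1: necessity

Assume that (a), (b) and (c) all fail. Order the thresholds so that $\tau=t_1\le\dots\le t_m$, with $\tau<p$. We construct an infinite path on which only publishers 1 and 2 move.

**Step 1: unused weight gives an infinite path.** Fix documents for publishers $3,\dots,n$ with all weights below $p$. Let the *price* $\pi_j$ be the maximum of $t_j$ and their weights on $q_j$. Let $L$ be the largest number of queries whose prices sum to at most $1$. No document earns utility from more than $L$ queries. The set $C=\{q_j:\pi_j<p\}$ is nonempty. We claim that there is an infinite path whenever the $L$ lowest prices sum to less than $1$.

Choose $0<\varepsilon_0<\varepsilon_1<\cdots$, all small enough for the documents below to be feasible.

If $L\le|C|$, let $S\subseteq C$ consist of $L$ cheapest queries. Publishers 1 and 2 start with weights $\pi_j+\varepsilon_0$ and $\pi_j+\varepsilon_1$ on $S$. They then alternately move to $\pi_j+\varepsilon_2,\ \pi_j+\varepsilon_3,\dots$ on $S$. Each move raises the mover's utility from $0$ to the maximum $L$.

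If $L>|C|$, let them outbid each other on $C$ in the same way. In addition, publisher $i$ always puts $p$ on a set $F_i$ of $L-|C|$ queries outside $C$, where $F_1\cap F_2$ is as small as possible. Every move is a strict improvement. If $F_1\cap F_2=\emptyset$, the mover earns $L$. Otherwise $F_1\cup F_2$ contains all queries outside $C$. The mover then wins outright every query on which his rival does not put $p$, and earns $1/2$ on each of his remaining queries. No document earns more than $1/2$ where the rival puts $p$, so the move is again a best response.

**Step 2: reduction to equal thresholds.** Let $K$ be the largest integer with $t_1+\dots+t_K\le1$. If the inequality is strict, apply Step 1 with publishers $3,\dots,n$ at zero. So assume equality. Since $t_1<1$, we have $K\ge2$.

Suppose that $K=m$ or $t_1<t_{K+1}$. Then every set of $K$ queries with total threshold at most $1$ contains $q_1$ and has total exactly $1$. Let publisher 3 put $t_1+\varepsilon$ on $q_1$, where $0<\varepsilon<\min\{p-t_1,t_K\}$. Now any $K$ prices sum to more than $1$, while the first $K-1$ sum to $1-t_K+\varepsilon<1$. Step 1 applies with $L=K-1$.

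We are left with $t_1=\dots=t_{K+1}=1/K$. Since (b) and (c) fail, either $M\le nK-3$, or $M=nK-2$ and $K\ge3$.

**Step 3: the case $M\le nK-3$.** Let $S$ consist of $K-1$ base queries. Publishers $3,\dots,n$ put $\tau$ on all but at most $K-2$ of the other base queries. This is possible because $M-(2K-3)\le(n-2)K$.

Publishers 1 and 2 outbid each other on $S$ as in Step 1. The rival occupies $S$, so the mover has $|X_i|\le K-2$. His utility rises from $0$ to $K-1$, which is optimal by Lemma 3.3.

**Step 4: the case $M=nK-2$ and $K\ge3$.** Take disjoint sets $A$ and $B$ of $K-1$ base queries each. Publishers $3,\dots,n$ put $\tau$ on the other $(n-2)K$ base queries.

For $q\in A$, let the document $a_q$ put slightly more than $\tau$ on $q$ and exactly $\tau$ on the rest of $A$. Let $b_q$ be flat on $B\cup\{q\}$. For distinct $q,q'\in A$, publishers 1 and 2 follow the cycle
$$(a_q,b_q)\to(a_q,b_{q'})\to(a_{q'},b_{q'})\to(a_{q'},b_q)\to(a_q,b_q).$$
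When publisher 2 moves, $X_2=B$, and his utility rises from $K-1$ to $K-\frac12$. When publisher 1 moves, $|X_1|=K-2$, and his utility rises from $K-\frac32$ to $K-1$. By Lemma 3.3, both moves are best responses. ∎

### Proof of Corollary 4.2

In case (a) of Theorem 4.1, a document reaches the threshold on at most $P\le k'$ queries. In cases (b) and (c), it does so on at most $K$ queries, and $M\le m$ implies $K\le k'$. Every threshold is attained by a static document, so $|T|\ge m/k'$.

Conversely, if $k'=P$, use the uniform threshold $p$. If $k'>P$, then $1/k'<p$, and the uniform threshold $1/k'$ satisfies (b) or (c). Both choices take $\lceil m/k'\rceil$ documents. ∎

### Proof of Corollary 4.3

Suppose $p\le1/\lceil m/n\rceil$, so that $k=P$ and $nP\ge m$. The uniform threshold $p$ satisfies (a). If no publisher won some query in an equilibrium, then every publisher would win $P$ queries outright, since otherwise he would move weight to that query. This would give $nP<m$, a contradiction.

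Suppose $p>1/\lceil m/n\rceil$ and one of the other two conditions holds. The uniform threshold $1/k$ satisfies (b) or (c), with $K=k$ and $M=m$. Consider an equilibrium. If every publisher has utility $k$, then publishers win $nk\ge m$ queries. Otherwise some $i$ has $|X_i|<k$. The sufficiency proof showed that each of his best responses occupies all of $X_i$, so again every query is won by a publisher.

If none of the conditions holds, then $k'=\lfloor m/n\rfloor$ and $n\nmid m$. Corollary 4.2 gives $N_{\mathrm{all}}=\lceil m/k'\rceil>n$. Its proof also shows that, if all paths are finite, each publisher reaches the threshold on at most $k'$ queries. So at least $m-nk'=m\bmod n$ queries go to static documents in every profile. ∎

## B Omitted Proofs from Section 5

### Proof of Lemma 5.1

Let $\tau=1/K$, and note that $K\ge2$. Suppose that both alternatives fail. Then some query $q^*$ has threshold below $\tau$, and the set $S$ of all other queries with threshold at most $\tau$ satisfies
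$$2K-2\le|S|\le m-1\le(n-2)K .$$
Divide $S$ among publishers $3,\dots,n$, giving at most $K$ queries to each. Each of them puts $\tau$ on his queries and never moves. We record three facts about publishers 1 and 2.

**(i)** *Each earns at most $K-1$ outside $q^*$.* On any query other than $q^*$, a weight below $\tau$ earns nothing, and weight exactly $\tau$ earns at most $1/2$. A document either has weight at least $\tau$ on at most $K-1$ of these queries, or has weight exactly $\tau$ on $K$ of them. So it earns at most $\max\{K-1,K/2\}=K-1$.

**(ii)** *A document with weight at least $\tau$ on $q^*$ earns less than $K$.* It either has weight at least $\tau$ on at most $K-2$ other queries, or has weight exactly $\tau$ on $K-1$ of them. So it earns at most $1+\max\{K-2,(K-1)/2\}<K$.

**(iii)** *Each can earn $K-1$, and can earn $K$ if his rival puts less than $\tau$ on $q^*$.* The rival exceeds $\tau$ on at most $K-1$ queries. Hence $S$ contains $K-1$ queries that can be won outright with weight $\tau+\varepsilon$, for small $\varepsilon>0$. Let $c$ be the maximum of the threshold of $q^*$ and the rival's weight on it. If $c<\tau$, take $\varepsilon=\min\{p-\tau,(\tau-c)/K\}$ and also put $c+\varepsilon$ on $q^*$. This document is feasible and wins $K$ queries outright.

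Start publishers 1 and 2 at zero. We maintain the invariant that both put less than $\tau$ on $q^*$.

One of the two earns at most $1/2$ from $q^*$, so by (i) his utility is below $K$. By (iii) he can earn $K$, so let him move. Every best response earns at least $K$, and hence by (ii) puts less than $\tau$ on $q^*$. The invariant holds whichever response the rule selects, so the path is infinite. ∎

*Remark.* For $K\ge3$, the game between publishers 1 and 2 has no pure equilibrium at all. In an equilibrium, one of them would put at least $\tau$ on $q^*$, and then both would, by (ii) and (iii). One of them would then earn at most $\frac12+(K-2)$, contrary to (iii). So for $K\ge3$ the lemma also holds for rules that may select any improving move.

### Proof of Lemma 5.2

Let $\tau=1/(P+1)<p$ and $a=6P+1$, and let $R$ be a set of $aP-1$ base queries. At most $(n-a)P$ queries lie outside $R$. Divide them among publishers $a+1,\dots,n$, giving at most $P$ to each. These publishers put $p$ on their queries and never move. Publishers $1,\dots,a$ are *active* and start at zero.

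In every profile, some active publisher has utility below $P$. Indeed, an active publisher who earns something outside $R$ puts weight $p>\tau$ there and ties. He then occupies at most $P$ queries and earns at most $P-\frac12$. If there is no such publisher, the active utilities sum to at most $|R|=aP-1$.

Call a query of $R$ *cheap* if nobody puts more than $\tau$ on it. We maintain the invariant that at least $P$ queries are cheap. It holds initially.

*Case 1: at least $2P$ queries are cheap.* Choose an active publisher with utility below $P$. He can earn $P$ by putting $p$ on $P$ cheap queries, so let him move. Any document exceeds $\tau$ on at most $P$ queries, so at least $P$ queries stay cheap.

*Case 2: between $P$ and $2P-1$ queries are cheap.* At least $aP-2P$ queries of $R$ are not cheap. Assign each of them to one active publisher who exceeds $\tau$ on it. Let publisher $i$ receive $P-e_i$ queries. Then $e_i\ge0$ and $\sum_ie_i\le2P$, so at least $a-2P=4P+1$ publishers have $e_i=0$.

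A publisher with $e_i=0$ occupies only his assigned queries. A publisher with $e_i\ge1$ occupies at most $(P+1)-(P-e_i)\le2e_i$ other queries. So at most $4P$ assigned queries have a second occupant. Hence some publisher $i$ with $e_i=0$ is the only occupant of all his $P$ queries.

His utility is $P$. The flat document on his $P$ queries and one cheap query earns more, so let him move. By Lemma 3.3 with $K=P+1$, each of his best responses is flat. Therefore every cheap query stays cheap.

In both cases the path continues and the invariant holds, whichever response the rule selects. ∎

### Proof of Theorem 5.3

We use Lemma 3.3 with $K=k$. Call a query *covered* if some publisher occupies it. Moves by lines 1 and 2 of Algorithm 1 are *flat moves*, and moves by line 3 are *outbidding moves*.

**The algorithm gives best responses.** Let $x=|X_i|\le k-1$, and delete publisher $i$. Since $\delta\le n-1$, the utilities of the others sum to
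$$m-x=(n-1)(k-1)+(n-\delta)+(k-1-x)\ge(n-1)(k-1)+(k-x).$$
No utility exceeds $k$, so at least $k-x$ of these publishers earn more than $k-1$. By Lemma 3.3 they are donors, and the algorithm is well defined.

It earns $k$ if $x\ge k$, earns $k-\frac12$ if $x=k-1$, and earns $k-1$ otherwise. These values are optimal by Lemma 3.3.

**Coverage persists.** After any move with $x<k$, all queries are covered. When all queries are covered, $X_i$ is the set of queries that $i$ alone occupies. A publisher with $|X_i|\ge k$ then already has utility $k$ and does not move. So all queries stay covered.

**Counting flat moves.** Call a publisher *settled* if his utility is $k$, or if both of the following hold:

- All queries are covered.
- He is flat and wins all his $k$ queries, with at most two ties, each with exactly one other publisher.

A settled publisher with $y\in\{1,2\}$ ties has $|X_i|=k-y$ and utility $k-y/2$. By Lemma 3.3, settled publishers cannot improve.

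A flat move settles the mover. Any move occupies only $X_i$ and available queries of the chosen donors, so it can unsettle only a chosen donor. Ignoring the mover, a settled donor has at most one tie, and a flat move adds one more two-way tie. So flat moves unsettle nobody, while an outbidding move unsettles at most $k-1-x$ publishers.

The number of flat moves is therefore at most $n+\sum(k-1-x)$, where the sum runs over the outbidding moves. The total number of steps is at most $n+\sum(k-x)$.

**Counting outbidding moves.** Let $s'$ be the profile just after the first outbidding move, if there is one. All $m$ queries are covered in $s'$, and the number of pairs of a publisher and a query he occupies is at most $nk=m+\delta$. So at most $\delta$ queries have more than one occupant, and
$$\sum_i\bigl(k-|X_i(s')|\bigr)\le nk-(m-\delta)=2\delta ,$$
with every term nonnegative.

A move of $i$ does not change $X_i$. From $s'$ on, it shrinks another set $X_{i'}$ only if $i'$ is a chosen donor, and it then leaves $|X_{i'}|\ge k-2$. Hence a set of size at least $k-2$ stays that large, and a smaller set never shrinks. In particular, every outbidding move of a publisher $i$, including the move that led to $s'$, has $x\ge|X_i(s')|$.

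After an outbidding move, $i$ wins $k-1$ queries outright. He is not flat, so he is not a donor, and his queries are not available to any mover. He therefore keeps utility $k-1$, and can move again only when $|X_i|\ge k-1$. From then on $|X_i|\ge k-2$, so he never outbids again.

It follows that $\sum(k-x)\le2\delta$, and the path has at most $n+2\delta$ steps.

**Equilibria.** In an equilibrium, every publisher earns at least $k-1$, and earns more if $|X_i|\ge k-1$.

Suppose that $i$ occupies a query that he does not win. He must then be flat and win his other $k-1$ queries outright. These queries lie in $X_i$, yet he earns only $k-1$, a contradiction. So every occupant of a query wins it. A publisher who is not flat would then be the only occupant of $k-1$ queries, which gives the same contradiction.

Thus all publishers are flat. Since $nk>m$, some publisher is in a tie. If a query were uncovered, he would gain by moving that weight to it. So every query is won by a publisher with weight $1/k$. ∎

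### Proof of Theorem 5.4

**Upper bound.** If $p\le1/k$ or $\delta=0$, apply Corollary 4.3. Otherwise apply Theorem 5.3, whose enrichment has $\lceil m/k\rceil$ documents by Lemma 3.2.

For the lower bounds, let $T$ be convergent under some rule. For every $K$ that satisfies the hypotheses of Lemma 5.1, that lemma and Lemma 3.2 give
$$|T|\ge\min\left\{\frac mK,\ \frac{m-2K+2}{K-1}\right\}=\min\left\{\frac mK,\ \frac m{K-1}-2\right\}.\tag{1}$$

**Part 1.** Take $K=\max\{P+1,\lceil(m-1)/(n-2)\rceil\}$. Since $P\le k$ and $m\le nk$, we have $K\le(k+1)n/(n-2)$. By (1),
$$|T|\ge\frac mK-2\ge\frac m{k+1}-\frac{2m}{n(k+1)}-2>\frac m{k+1}-4 .$$

**Part 2.** The condition $\delta\ge2k-1$ is equivalent to $m-1\le(n-2)k$, so we may take $K=k$. Also $n\ge\delta+1\ge2k$, and therefore $m>n(k-1)\ge2k(k-1)$. Hence
$$\frac m{k-1}-\frac mk=\frac m{k(k-1)}>2,$$
and (1) gives $|T|\ge m/k$.

**Part 3.** Here $k=P$ and $m\le nP-1$. If $n\le6P$, then $\frac mP-\frac m{P+1}<\frac n{P+1}<6$, and the claim follows from part 1.

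Let $n\ge6P+1$. Then $m-1\le nP-2\le(n-2)(P+1)$, so Lemma 5.1 applies with $K=P+1$. Its second alternative gives $|T|\ge m/P-2$.

In its first alternative, all thresholds are at least $1/(P+1)$. By Lemma 5.2, the number $M$ of base queries is less than $(6P+1)P$. Assign each query to one static document that attains its threshold. Each document receives either at most $P$ queries, or exactly $P+1$ base queries. So $m\le P|T|+M/(P+1)$, and
$$|T|>\frac mP-\frac{6P+1}{P+1}>\frac mP-6 .\qquad∎$$

## C Omitted Proofs from Section 6

### Proof of Theorem 6.1

Since $0<3a<n$, we have $k=\lceil m/n\rceil$ and $n\nmid m$. Let $\tau=1/k$ and $b=\min\{k-1,a\}\ge2$.

Initially, publishers $1,\dots,a$ put $\tau$ on $k-3$ queries each, and the other $n-a$ publishers are flat. Their sets of queries partition the $nk-3a=m$ queries. The path has $a$ rounds. At the start of round $i$:

- Every query has exactly one winning publisher.
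- Each of the publishers $i,\dots,a$ is still the only occupant of his $k-3$ queries.
- Exactly $n-a-2(i-1)\ge b$ publishers have utility $k$.

Publisher $i$ moves first. He has $|X_i|=k-3$, so he can earn at most $k-1$. Let him put slightly more than $\tau$ on $k-1-b$ of his own queries, and on one query of each of $b$ publishers of utility $k$. This earns $k-1$, so it is a best response, and its equity is $k-1$.

No best response has higher equity. A flat document earns at most $k-\frac32$, so every best response wins $k-1$ queries outright. It therefore takes a whole query from another publisher, who gains nothing elsewhere and is left with at most $k-1$. So the move is fair.

This move abandons $b-2$ queries. Now $b-2$ of the $b$ harmed publishers move in turn, each shifting his losing weight to a different abandoned query. Each returns to utility $k$ and harms nobody, so these moves are fair best responses.

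The three properties then hold for round $i+1$. Each round has $b-1$ steps, so the path has $a(b-1)=a\min\{k-2,a-1\}$ steps. Finally, $a\ge n/8$, $k-2\ge k/3$ and $a-1\ge a/2$, so this is at least $\min\{m/24,\ n^2/128\}$. ∎
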